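# Rank Times Treewidth: Exact Minimization of Concave-over-Modular Functions with Structured Supermodularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exact minimization of $f+\Psi$ over $\{0,1\}^n$. Here $f$ is a sum of $r$ concave functions of known non-negative modular functions, and $\Psi$ is a known sum of supermodular pairwise terms on a graph of treewidth $t$. Neither parameter affects the exponent of $n$ when its part is minimized alone. We show that for the sum, the two parameters multiply in the exponent. For fixed $r$ and $t$, a bounded-error algorithm with value-oracle access to the concave functions needs $\Omega(n^{r(t-1)})$ queries in the worst case, and $\Omega(n^{1.65r})$ queries on trees. Conversely, $O(n^{r(t+4)})$ non-adaptive queries suffice, and $O(n^{4r})$ suffice on trees. The upper bound also answers a question of Eppstein: in fixed dimension, a polytope given by a formula of Minkowski sums and convex hulls of unions has polynomially many vertices.

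## 1 Introduction

Submodular functions and tree-structured energies are two standard tractable families in discrete optimization. Kawahara, Iyer and Bilmes [9] proposed adding them, so that a model can express both higher-order attraction and pairwise repulsion. They proved that minimizing the sum is NP-hard, developed four approximate methods, and extended three of these from trees to general graphs.

The submodular functions used in applications are often sums of concave-over-modular terms [13]. We call the number $r$ of such terms the *rank* of the representation. The first synthetic benchmark of [9] has rank one, apart from a modular term, whereas their hardness reduction uses unbounded rank. It is therefore natural to ask how far approximate methods can be replaced by exact ones at small rank, and what it costs to move beyond trees. Submodular minimization takes polynomial time regardless of rank [8], and dynamic programming takes linear time for every fixed treewidth $t$. One might hope that the exponent of $n$ for the sum is independent of at least one of these parameters.

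The closest earlier work concerns parametric optimization. Fernández-Baca and Slutzki [4] proved that many one-parameter problems on graphs of bounded treewidth have polynomially many changes of optimum. This already makes rank one tractable. Eppstein [3] obtained the exponent $t+2$ for parametric closure. He left open both nonlinear lower bounds and polynomial upper bounds for more than one parameter. For several parameters, polynomial bounds are known when the coefficients are small integers [11]. On unrestricted graphs, even one parameter can produce superpolynomially many optima [2].

Our main contribution is to determine the optimal query exponent as $r(t\pm O(1))$, with an absolute constant in the error term. The lower bound comes from energies that touch a parabola at many points. Doubling the size of such an energy multiplies the number of contact points by $2^{t-1}$. The upper bound combines graph separators with the fact that the cells of an overlay in $\mathbb R^r$ can be counted through overlays of only $r$ layers.

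Section 2 formulates the problem and states the results. Section 3 proves the lower bound for trees, and Section 4 proves it for larger treewidth. Section 5 gives the upper bound, and Section 6 concludes. The running time is analyzed in Appendix A.

**Notations and Preliminaries:** We identify $\mathcal S\subseteq\mathcal V=\{1,\dots,n\}$ with its characteristic vector $\boldsymbol x$, and write $[\cdot]$ for an indicator. A *pairwise energy* on a graph $\mathcal G=(\mathcal V,\mathcal E)$ is an affine function of $\boldsymbol x$ plus $\sum_{(i,j)\in\mathcal E}c_{ij}x_ix_j$. The term on $(i,j)$ is strictly supermodular if $c_{ij}>0$.

A graph with $m$ vertices and treewidth at most $t$ has at most $tm$ edges. It also has a set of at most $t+1$ vertices whose removal leaves components of size at most $m/2$ [12]. In a forest, one vertex suffices. For $t\ge1$, treewidth at most $t$ is preserved by subdividing edges, attaching leaves, and joining components by bridges.

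## 2 Low-Rank Submodularity with Structured Supermodularity

We consider the problem

$$\min_{\boldsymbol x\in\{0,1\}^{\mathcal V}}E(\boldsymbol x),\qquad E(\boldsymbol x)=\underbrace{\sum_{l=1}^r\phi_l(\mathbf w_l^\top\boldsymbol x)}_{f(\boldsymbol x)}+\underbrace{\sum_{(i,j)\in\mathcal E}\psi_{ij}(x_i,x_j)}_{\Psi(\boldsymbol x)}. \tag{1}$$

Each $\mathbf w_l$ is non-negative and each $\phi_l$ is concave on $[0,\mathbf w_l^\top\mathbf 1]$, so $f$ is submodular. As in [9], each $\psi_{ij}$ is non-negative and strictly supermodular. The algorithm knows $\mathcal G$, $\Psi$ and the weights $\mathbf w_l$, and accesses $f$ through a value oracle.

**Theorem 1.** *Fix $r,t\ge1$. For all sufficiently large $n$, there are a connected $n$-vertex graph of treewidth at most $t$, potentials $\psi_{ij}$ and weights $\mathbf w_l$ with the following property. Any algorithm that finds an exact minimizer of (1) with probability at least $2/3$, for every choice of the $\phi_l$, makes*

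$$\Omega\big(n^{\,r\max\{t-1,\ 1.65\}}\big)$$

*queries in the worst case. The constant depends only on $r$ and $t$. The bound holds even if all $\phi_l$ are increasing, $\phi_2,\dots,\phi_r$ are known, and $\phi_1$ can be queried at any point of its domain.*

**Theorem 2.** *If $\mathcal G$ has treewidth at most $t$, where $r,t\ge1$, then (1) can be solved exactly and deterministically with at most $2^rn^{r(t+4)}$ non-adaptive queries. On forests, $2^rn^{4r}$ queries suffice. For rational data, the running time is $n^{O(rt)}$ times a polynomial in the bit length.*

**Approach to the Lower Bound.** The following object separates the graph construction from the oracle argument. A *ruler* on a graph is a pair $(R,Z)$, where $R$ is a pairwise energy with coefficients of any sign, $Z$ is an affine function, and

$$R(\boldsymbol x)\ge Z(\boldsymbol x)^2\quad\text{for every labeling }\boldsymbol x. \tag{2}$$

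Its *marks* are the values $Z(\boldsymbol x)$ at labelings for which (2) is an equality. We show that a ruler with $N$ marks forces $\Omega(N^r)$ queries, and then construct rulers with many marks.

## 3 Lower Bounds

### 3.1 From Rulers to Hard Instances

**Lemma 3.** *Suppose that a ruler with $N$ marks exists on a graph with at most $m$ vertices and treewidth at most $t$, where $t\ge1$. For every $n\ge r(t+2)m+1$, there are data as in Theorem 1 that require at least $\frac23N^r-1$ queries.*

*Proof.* Take $r$ disjoint copies $(R_l,Z_l)$ of the ruler. Put $P=\sum_lR_l$ and $\mathbf Z=(Z_1,\dots,Z_r)$. Choose an orthonormal basis $\mathbf u_1,\dots,\mathbf u_r$ of $\mathbb R^r$ such that $\mathbf z\mapsto\mathbf u_1^\top\mathbf z$ is injective on the $N^r$ vectors of marks. This only requires $\mathbf u_1$ to avoid finitely many hyperplanes. Then

$$P-\sum_{l=1}^r(\mathbf u_l^\top\mathbf Z)^2=\sum_{l=1}^r(R_l-Z_l^2)\ge0, \tag{3}$$

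and $\mathbf u_1^\top\mathbf Z$ takes $N^r$ different values on the zeros of (3).

We first put (3) into the form (1), using complemented variables as in the hardness proof of [9].

1. Delete the edges whose coefficient $c_{ij}$ in $P$ is zero. Attach to each vertex $i$ a leaf with intended value $1-x_i$.
2. Subdivide each edge with $c_{ij}<0$ by a variable $y$ with intended value $1-x_i$. Replace $c_{ij}x_ix_j$ by $c_{ij}x_j+|c_{ij}|yx_j$.
3. Add isolated vertices until there are $n-1$ vertices. Then add a variable $x_0$ with intended value $0$, and join it to one vertex $j$ of each component by the term $x_0x_j$.

The resulting graph is connected and has treewidth at most $t$. Call a labeling *proper* if all intended values are respected. On proper labelings, the modified pairwise energy equals $P$.

Using the new leaves for negative coefficients, choose $\mathbf w_l\ge0$ so that $\mathbf w_l^\top\boldsymbol x-\mathbf u_l^\top\mathbf Z$ is constant on proper labelings. Let every $\phi_l$ be $\phi(s)=Ks-s^2$, where $K>2\max_l\mathbf w_l^\top\mathbf 1$. On proper labelings, $\phi(\mathbf w_l^\top\boldsymbol x)$ equals $-(\mathbf u_l^\top\mathbf Z)^2$ plus an affine function. Subtract these affine functions from the pairwise energy.

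Next add the penalty $K'x_0$, and the penalty $K'[y=x_i]$ for each variable $y$ with intended value $1-x_i$. For large $K'$, the total energy $E_0$ is positive on improper labelings and equals (3) on proper ones. Every edge now has a strictly positive product coefficient. Absorb the unary terms into incident edges and shift the edge potentials to be non-negative. Up to an additive constant, which we ignore, $E_0$ has the form (1).

It remains to hide the minimizer. Let $s_1,\dots,s_{N^r}$ be the values of $\mathbf w_1^\top\boldsymbol x$ on the zeros of $E_0$. Choose smooth functions $B_j$ with disjoint compact supports, such that $B_j(s_j)=1$ and $B_j$ vanishes at every other value of $\mathbf w_1^\top\boldsymbol x$. For small $\epsilon>0$, each $\phi-\epsilon B_j$ is concave and increasing on $[0,\mathbf w_1^\top\mathbf 1]$. Using it as $\phi_1$ gives the energy

$$E_j(\boldsymbol x)=E_0(\boldsymbol x)-\epsilon[\mathbf w_1^\top\boldsymbol x=s_j].$$

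Every minimizer of $E_j$ satisfies $\mathbf w_1^\top\boldsymbol x=s_j$.

Fix the random bits of an algorithm that makes at most $Q$ queries, and run it on $E_0$. Each query meets the support of at most one $B_j$. For all but $Q$ indices $j$, the run on $E_j$ is therefore identical, and its output is correct for at most one of these indices. For uniformly random $j$, the success probability is thus at most $(Q+1)/N^r$. □

### 3.2 A Ruler on a Tree

**Lemma 4.** *For every $m\ge3$, there is a ruler with $\Omega(m^{1.65})$ marks on a tree with at most $m$ vertices.*

*Proof.* We write some binary variables as spins in $\{-1,1\}$. For each $h\ge0$, we construct a ruler on a rooted tree with root spin $\sigma$ such that:

- $Z$ is always an integer congruent to $\sigma$ modulo $6$;
- every integer $z$ coprime to $6$ with $|z|\le2^h+4$ is a mark.

For $h\le2$, attach $y_1,y_2\in\{0,1\}$ to the root and set

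$$Z=\sigma+6(y_1-y_2),\qquad R=1+12\sigma(y_1-y_2)+36(y_1+y_2).$$

Then $R-Z^2=72y_1y_2$, and the marks are $\pm1,\pm5,\pm7$.

For $h\ge3$, take two copies $A,B$ of level $h-3$ and one copy $C$ of level $h-2$. Join a new spin $\beta$ to their three roots, and keep the root of $C$ as the root. Define

$$\begin{aligned}
Z&=Z_C+3(Z_A+Z_B),\\
R&=4R_C+6(4R_A-12Z_A+9)+6(4R_B+12Z_B+9)+J,\\
J&=-135+24[\beta=\sigma_C]+120[\beta\ne\sigma_A]+120[\beta\ne\sigma_B].
\end{aligned}$$

Put $s=Z_A+Z_B$, $d=Z_B-Z_A+3$ and $e=s-Z_C$. Since $s$ is even, $Z\equiv\sigma_C\pmod 6$. Using $2Z_A-3=s-d$ and $2Z_B+3=s+d$, we obtain

$$4Z_C^2+6(2Z_A-3)^2+6(2Z_B+3)^2=Z^2+3e^2+12d^2.$$

Hence

$$R-Z^2\ge3e^2+12d^2+J, \tag{4}$$

with equality when all three copies are tight in (2). The root spins determine $d$ and $e$ modulo $6$:

| Root spins | $d \bmod 6$ | $e\bmod 6$ | Lower bound on $3e^2+12d^2$ | $\min_\beta J$ |
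|---|---|---|---|---|
| $\sigma_A\ne\sigma_B$ | $\pm1$ | $\pm1$ | $15$ | $-15$ |
| $\sigma_A=\sigma_B=\sigma_C$ | $3$ | $\pm1$ | $111$ | $-111$ |
| $\sigma_A=\sigma_B\ne\sigma_C$ | $3$ | $3$ | $135$ | $-135$ |

Thus $R\ge Z^2$. Moreover, the right side of (4) is zero for a suitable $\beta$ whenever $|d|,|e|\le3$.

Now let $z$ be coprime to $6$ with $|z|\le2^h+4$. Choose $e\in\{\pm1,\pm3\}$ with $8\mid z+e$, and put $s=(z+e)/4$, which is even. Take $|d|=1$ if $3\mid s$ and $|d|=3$ otherwise, with the sign chosen so that $d\equiv s+1\pmod4$. Set

$$z_A=(s-d+3)/2,\qquad z_B=(s+d-3)/2,\qquad z_C=s-e.$$

These values give $Z=z$ and reproduce the chosen $d$ and $e$.

The choice of sign makes $z_A$ and $z_B$ odd. Exactly one of $s,d$ is divisible by $3$, so neither $z_A$ nor $z_B$ is. Also, $z_C=z-3s$ is coprime to $6$. Finally,

$$|z_C|\le\frac{|z|+9}{4}\le2^{h-2}+4,\qquad |z_A|,|z_B|\le\frac{|z|+27}{8}\le2^{h-3}+4.$$

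All three values are therefore marks of their copies, and so $z$ is a mark.

The tree sizes satisfy $n_h=n_{h-2}+2n_{h-3}+1$. Since $1.522^3>1.522+2$, we have $n_h=O(1.522^h)$. There are $\Omega(2^h)$ marks, and $1.522<2^{1/1.65}$. □

## 4 Pairwise Supermodularity of Bounded Treewidth

Let $t\ge2$, $k=t-1$ and $D=2^k$. A *register* is an ordered list of $k$ binary variables. It stores a digit in $\{0,\dots,D-1\}$ using the reflected Gray code. In this code, consecutive digits differ in one bit, and flipping the leading bit changes $u$ to $D-1-u$.

We temporarily allow higher-order factors with values in $\mathbb R\cup\{+\infty\}$. A sum of factors is *narrow* if it has a tree decomposition with bags of size at most $k+1$, in which the variables of each factor lie together in some bag.

The construction needs the interaction $-(a-a')^2$ between two registers. Placing both registers in one bag would double the width and lose half of the exponent. Instead, we turn one register into the other, one bit at a time. The idea is related to the factorization of Monge matrices into elementary tropical matrices [6].

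**Lemma 5.** *There is a narrow energy $L$ with $O(D^2)$ variables and factors, containing disjoint input and output registers, with the following properties. Each of the two registers lies in a bag. If they store $a'$ and $a$, the minimum of $L$ over the other variables is $-(a-a')^2$.*

*Proof.* Start with the input as the current register. For consecutive digits $u,u'$, a *step* $(u\to u';c)$ replaces the variable in the position where their codes differ by a fresh variable. It adds a factor on the old register and the fresh variable. This factor is $0$ if the digit is unchanged, $c$ if it changes from $u$ to $u'$, and $+\infty$ otherwise.

For each $j=1,\dots,D-1$, perform an upward round consisting of the steps

$$(u\to u+1;\ 2j-1),\qquad u=D-2,\dots,0.$$

Then, for each $j=1,\dots,D-1$, perform a downward round consisting of the steps

$$(u\to u-1;\ 2j-1),\qquad u=1,\dots,D-1.$$

The order of the steps allows at most one move per round. A net displacement of size $\delta$ needs moves in at least $\delta$ different rounds of the appropriate direction. Its minimum cost is therefore $1+3+\dots+(2\delta-1)=\delta^2$, attained in the first $\delta$ such rounds.

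Finally, replace the leading variable by a fresh one that is forced to be its complement, and call the resulting register the output. Every position has been replaced, so input and output are disjoint. The unions of consecutive registers form a path decomposition with bags of size $k+1$.

The minimum cost so far is $(a+a'-D+1)^2$. Add the single-register factors $-\frac12(2a-D+1)^2$ and $-\frac12(2a'-D+1)^2$. The three terms sum to $-(a-a')^2$. □

**Lemma 6.** *For fixed $t\ge2$ and all sufficiently large $m$, there is a ruler with $\Omega(m^{t-1})$ marks on a graph with at most $m$ vertices and treewidth at most $t$.*

*Proof.* Put $q=2D$. For each $h\ge0$, we construct a narrow energy $R_h$, an affine function $Z_h$, and a root register contained in a bag. Writing $a$ for the root digit, we maintain two properties.

(i) Whenever $R_h$ is finite, $Z_h$ is an integer congruent to $a$ modulo $q$, and $R_h\ge Z_h^2$.

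(ii) There is a set $\mathcal M_h$ of $D^h$ integers such that, for every $\mu\in\mathcal M_h$ and every digit $a$, some labeling with root digit $a$ has $Z_h=q\mu+a$ and $R_h=Z_h^2$.

For $h=0$, take one register and variables $y_0,\dots,y_{D-1}$. For each $u$, force $y_u=[a=u]$ by a $\{0,+\infty\}$-valued factor. Let $R_0$ be $a^2$ plus these factors, and put $Z_0=\sum_u uy_u$ and $\mathcal M_0=\{0\}$.

For the inductive step, take two copies $(R,Z)$ and $(R',Z')$ of level $h$, with root digits $a$ and $a'$. Connect their root registers by a copy of $L$, and retain the register storing $a$ as the root. Define

$$Z_{h+1}=Z+qZ',\qquad R_{h+1}=(q+1)(R+qR')+qL.$$

Joining the three decompositions at bags containing the shared registers shows that $R_{h+1}$ is narrow.

If this energy is finite, then $Z_{h+1}\equiv a$ and $Z-Z'\equiv a-a'$ modulo $q$. Since $|a-a'|<q/2$, we have $|Z-Z'|\ge|a-a'|$. Consequently,

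$$\begin{aligned}
R_{h+1}&\ge(q+1)(Z^2+qZ'^2)-q(a-a')^2\\
&\ge(q+1)(Z^2+qZ'^2)-q(Z-Z')^2=(Z+qZ')^2.
\end{aligned} \tag{5}$$

This proves (i).

For (ii), choose tight labelings of the copies with $Z=q\mu+a$ and $Z'=q\mu+a'$ for the same $\mu\in\mathcal M_h$, and minimize over the internal variables of $L$. Both inequalities in (5) become equalities, and

$$Z_{h+1}=q\big((q+1)\mu+a'\big)+a.$$

The $D^{h+1}$ integers $(q+1)\mu+a'$ are distinct, and they form $\mathcal M_{h+1}$.

It remains to make the energy finite and pairwise. In $R_h$, replace $+\infty$ by a constant large enough that (2) holds everywhere. For a factor $\theta$ on a variable set $U$, let $\bar\theta=\max\theta$. With $d_H$ denoting Hamming distance, the usual reduction of negative monomials [5] gives

$$\theta(\boldsymbol x_U)=\bar\theta+\sum_{\mathbf p\in\{0,1\}^U}\big(\bar\theta-\theta(\mathbf p)\big)\min_{y_{\mathbf p}\in\{0,1\}}y_{\mathbf p}\big(d_H(\boldsymbol x_U,\mathbf p)-1\big).$$

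Treat the $y_{\mathbf p}$ as new variables. The energy is then pairwise, since $d_H(\cdot,\mathbf p)$ is affine. Inequality (2) and all marks are preserved. Attaching the bags $U\cup\{y_{\mathbf p}\}$ gives treewidth at most $k+1=t$.

The resulting ruler has $O(D^32^h)$ vertices and at least $D^{h+1}\ge(2^h)^{t-1}$ marks. Take the largest $h$ for which it has at most $m$ vertices. □

*Proof of Theorem 1.* Apply Lemma 3 with $m=\lfloor(n-1)/(r(t+2))\rfloor$. Use the ruler of Lemma 4 if $t\le2$, and that of Lemma 6 otherwise. □

## 5 Exact Optimization

### 5.1 Reduction to a Parametric Problem

For a pairwise energy $P$ and an affine map $\mathbf W$ into $\mathbb R^r$, define

$$g(\boldsymbol\lambda)=\min_{\boldsymbol x}\big(P(\boldsymbol x)+\boldsymbol\lambda^\top\mathbf W(\boldsymbol x)\big),\qquad\boldsymbol\lambda\in\mathbb R^r. \tag{6}$$

A *piece* of $g$ is an affine function that agrees with $g$ on a non-empty open set. Its *cell* is the closed polyhedron on which they agree. The cells cover $\mathbb R^r$, an interior point of a cell lies in no other cell, and $g$ is the minimum of its pieces. Let $N(g)$ be the number of pieces.

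The next lemma is the standard connection between concave and parametric minimization.

**Lemma 7.** *Take $P=\Psi$ and $\mathbf W(\boldsymbol x)=(\mathbf w_l^\top\boldsymbol x)_{l\le r}$. Choose one labeling $\boldsymbol x_j$ realizing each piece of $g$. For every choice of the concave functions, some $\boldsymbol x_j$ minimizes (1).*

*Proof.* Fix $\boldsymbol x$. Consider maximizing $\eta-\boldsymbol\lambda^\top\mathbf W(\boldsymbol x)$ subject to $\eta\le P(\boldsymbol x_j)+\boldsymbol\lambda^\top\mathbf W(\boldsymbol x_j)$ for all $j$. This linear program is feasible, and its value is at most $P(\boldsymbol x)$. Duality gives a probability vector $p$ with

$$\sum_jp_j\mathbf W(\boldsymbol x_j)=\mathbf W(\boldsymbol x),\qquad\sum_jp_jP(\boldsymbol x_j)\le P(\boldsymbol x).$$

By concavity, $E(\boldsymbol x)\ge\sum_jp_jE(\boldsymbol x_j)$. □

### 5.2 Counting the Pieces

Conditioning on a separator splits (6) into a sum over components. Multiplying their piece counts would give an exponential bound. The following lemma lets us keep only $r$ summands at a time. It is a weak form of results of Weibel [14] and of Montúfar, Ren and Zhang [10] on Minkowski sums, and we include a direct proof.

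**Lemma 8.** *Let each of $g_1,\dots,g_k$ be a minimum of finitely many affine functions on $\mathbb R^r$. There are translates $\tilde g_i(\boldsymbol\lambda)=g_i(\boldsymbol\lambda-\boldsymbol\tau_i)$ such that*

$$N\Big(\sum_{i=1}^kg_i\Big)\le\sum_{I\subseteq\{1,\dots,k\},\ |I|\le r}N\Big(\sum_{i\in I}\tilde g_i\Big).$$

*Proof.* The cells of a sum correspond bijectively to the tuples of cells of its summands whose intersection has non-empty interior. Draw the $\boldsymbol\tau_i$ independently and uniformly from a ball about the origin. If the ball is small enough, all these intersections keep a non-empty interior, so translation does not decrease the left side.

For any $I$, the least-norm points of the cells of $\sum_{i\in I}\tilde g_i$ are independent of $\boldsymbol\tau_j$ for $j\notin I$. Cell boundaries have measure zero. Almost surely, each such point is therefore interior to a cell of $\tilde g_j$ for every $j\notin I$. Fix translations for which this holds for all $I$.

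Let $C=\bigcap_iC_i$ be a cell of the full translated sum, and let $\mathbf p$ be its least-norm point. By the optimality conditions and Carathéodory's theorem for cones, $\mathbf p$ remains the least-norm point when only a suitable set of at most $r$ of the halfspaces defining the $C_i$ is kept. Let $I$ index the cells that supply these halfspaces. Then $|I|\le r$, and $\mathbf p$ is also the least-norm point of the cell $C_I=\bigcap_{i\in I}C_i$.

The pair $(I,C_I)$ determines $C_i$ for $i\in I$, and it determines $\mathbf p$. For $j\notin I$, the cell $C_j$ is the only cell of $\tilde g_j$ containing $\mathbf p$. Hence $C\mapsto(I,C_I)$ is injective. □

**Proposition 9.** *Suppose that every induced subgraph of an $n$-vertex graph $\mathcal G$ can be split into components of at most half its size by deleting at most $s$ vertices. Then every function (6) on $\mathcal G$ has at most $2^rn^{r(s+3)}$ pieces.*

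*Proof.* Consider the induced subgraphs of $\mathcal G$ that consist of $r$ parts, each of size at most $m$, with no edges between different parts. A part may be empty or disconnected. Let $M(m)$ be the largest number of pieces of a function (6) on such a subgraph. For $m<2$ there are at most $r$ variables, so $M(m)\le2^r$.

For larger $m$, delete at most $s$ vertices from each part, leaving components of size at most $m/2$. Within each part, these components can be collected into at most three groups of size at most $m/2$. Indeed, while there are at least four groups, the two smallest can be merged.

Fix one of the at most $2^{sr}$ labelings of the deleted vertices. Edges to those vertices become unary terms. Up to an affine function, the conditional minimum is a sum of at most $3r$ functions of the form (6), one for each group.

Apply Lemma 8 to this sum. Translating a function (6) changes only its unary and constant terms. Each sum of at most $r$ translated summands therefore has at most $M(m/2)$ pieces, and there are at most $2^{3r}$ such sums.

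Every piece of the unconditional minimum is a piece of some conditional minimum. We conclude that

$$M(m)\le2^{r(s+3)}M(m/2).$$

Iterating $\lfloor\log_2n\rfloor$ times gives $N(g)\le M(n)\le2^rn^{r(s+3)}$. □

*Proof of Theorem 2.* Query $f$ at the labelings of Lemma 7 and return the one of least energy. The list does not depend on the $\phi_l$. Proposition 9 bounds its length, with $s=t+1$ in general and $s=1$ for forests. Appendix A shows how to compute it. □

### 5.3 Application to Polytopes

Eppstein [3, Section 2] asked for a bound, with exponent linear in the dimension, on polytopes formed by mixing Minkowski sums and convex hulls of unions. Proposition 9 gives such a bound for their vertices.

**Corollary 10.** *Let $d\ge2$. Suppose that a polytope in $\mathbb R^d$ is given by a binary expression tree with $m$ points as leaves, whose operations are Minkowski sum and convex hull of union. Then it has at most $2^d(2m)^{6(d-1)}$ vertices.*

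*Proof.* Give each of the $2m-1$ nodes a binary selection variable. Penalize the root by $1-x_{\rm root}$. At a node $v$ with children $v',v''$, use the penalty $(x_v-x_{v'}-x_{v''})^2$ for a union and $(x_v-x_{v'})^2+(x_v-x_{v''})^2$ for a sum. These penalties form a pairwise energy on a graph of treewidth at most two. The polytope is the convex hull of the sums of selected leaves, taken over the labelings of zero penalty.

Each vertex is the unique minimizer in direction $(\boldsymbol\lambda,1)$ or in direction $(\boldsymbol\lambda,-1)$ for some bounded open set of $\boldsymbol\lambda\in\mathbb R^{d-1}$. Multiply the penalties by a sufficiently large constant. For each of the two signs, the corresponding vertices then give distinct pieces of a function (6). Apply Proposition 9 with $r=d-1$ and $s=3$. □

## 6 Conclusions

For fixed rank and treewidth, and with known weights, the model of [9] can be minimized exactly in polynomial time. The optimal query exponent lies between $r(t-1)$ and $r(t+4)$, so its leading term is $rt$. Thus the product of the two parameters is unavoidable, although neither enters the exponent for its own part of the objective.

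We have not determined the lower-order term. In particular, on trees the exponent is located only between $1.65r$ and $4r$. The lower bounds concern exact minimization and use small perturbations. They do not exclude fast approximation schemes, which are known for related low-rank objectives [7].

## A Enumeration of the Pieces

Compute a tree decomposition of width $t$ in time $n^{O(t)}$ [1], and run the usual dynamic program with $\boldsymbol\lambda$ left symbolic. Up to an affine function, each table entry is a function (6) on an induced subgraph of $\mathcal G$. By Proposition 9, it has at most $\bar N=2^rn^{r(t+4)}$ pieces. Store these pieces together with labelings that realize them.

An elementary step adds an affine function to an entry, adds two entries, or takes the minimum of two entries. It produces $O(\bar N^2)$ candidate affine functions. Remove duplicates, and keep a candidate exactly when it is strictly smaller than all others at some $\boldsymbol\lambda$. This test is a linear program in $r+1$ variables.

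There are $2^{O(t)}n$ steps, and every coefficient is a sum of input coefficients. The total time is therefore $n^{O(rt)}$ times a polynomial in the bit length.
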